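# Faithfulness under the Algorithmic Independence of Partly Simple Conditionals

Claude

*Autonomous unpublished manuscript*

## Abstract

Lemeire (2016) derived faithfulness of a discrete Bayesian network from the algorithmic Independence of Conditionals (IC). His theorem excludes three kinds of degenerate conditional and requires every parameter to be complex given the rest of its table. A single zero or repeated entry defeats this requirement. We prove that a fixed fraction of every table can be exempted from it. The exempted entries may be zeros, constants or arbitrary functions of the other entries, and no degeneracy has to be excluded. The fraction depends on the degrees of the graph, but not on the number of variables or of states. For graphs with one sink we determine the best fraction exactly, in the limit of many states: it is the threshold of the Lovász local lemma for the families of the graph. For long Markov chains it tends to $1/4$. The same fractions guarantee almost sure faithfulness under independent singular priors.

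**Keywords:** faithfulness, independence of conditionals, Kolmogorov complexity, Lovász local lemma

## 1. Introduction

The Independence of Conditionals (IC) asks that the Conditional Probability Distributions (CPDs) of a causal model share no algorithmic information (Janzing and Schölkopf, 2010; Lemeire and Janzing, 2013). Faithfulness (FF) asks that every Conditional Independence (CI) come from a d-separation. Lemeire (2016, Theorem 12) obtains FF from IC and four more conditions: edge-minimality (MIN), absence of deterministic relations (INDET), absence of proportional CPDs (NOpCPD), and COMPLEX. The last one says that no parameter has a short description given the other parameters of its CPD.

One attraction of IC is that it lets each mechanism have internal structure, and COMPLEX takes this away. It fails for a table with one impossible outcome, two equal entries, or one context-specific independence (Boutilier et al., 1996). We ask how much of this structure the tables can have before IC stops implying FF.

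The probabilistic arguments for FF leave the same question open. Meek (1995) needs a density on the whole parameter space, and Meek and Chickering (2003) sample every parameter with finite precision. Boeken et al. (2026) treat nonparametric networks and constrained families. In a constrained family, their typicality theorems assume that a faithful member exists, which is the issue here. Sadeghi (2017) characterizes faithfulness by properties of the joint independence model, and Vollmer et al. (2026) construct violations by path cancellation. Neither measures how constrained the individual mechanisms must be for a violation to occur.

Our answer comes from the Lovász local lemma. Constraints on separate CPDs can force a CI only if some CPD loses a definite fraction of its degrees of freedom, and these fractions behave like the probabilities of bad events. Relative dimension plays a similar role in the quantum local lemma of Ambainis et al. (2012), which concerns intersections of linear subspaces.

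Section 2 fixes the notation. Section 3 studies CIs that hold on products of parameter sets, and Section 4 connects them to IC. Section 5 gives the main theorem and Section 6 shows how sharp it is. We close with practical consequences. The proofs are in the appendix.

## 2. Definitions

Let $G$ be a directed acyclic graph with at least one edge, with nodes $1,\dots,n$ in topological order. The *family* of node $j$ is $F_j=\{j\}\cup pa(j)$. Let $d$ and $\Delta$ be the largest in-degree and out-degree, and put
$$L=(d+1)\Delta+1 .$$
A family meets at most $d+\Delta+d(\Delta-1)=L-1$ other families.

Variable $X_j$ has states $0,\dots,r_j-1$, with $r_j\ge2$. Its CPD has the parameter vector $\boldsymbol\lambda_j\in\mathbb R^{N_j}$ with entries
$$\lambda_j(y\mid u)=P(X_j=y\mid X_{pa(j)}=u),\qquad y\neq0 .$$
State $0$ receives the remaining probability. The parameters with a common $u$ form a *row*. The network is *faithful* if its CIs are exactly the d-separations of $G$. Any further CI is *non-Markovian*.

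We write $K$ for prefix Kolmogorov complexity.

**Assumption 1** *In statements that involve $K$, the parameters are rational.*

The proofs need only computable arithmetic and decidable equality, so real algebraic numbers would do as well. Lemeire (2016) admits all computable reals. We use exact representations so that the theorems on the complexity of strings apply.

The information shared by the CPDs is
$$I(\boldsymbol\lambda)=\sum_{j=1}^nK(\boldsymbol\lambda_j)-K(\boldsymbol\lambda_1,\dots,\boldsymbol\lambda_n).$$
It is bounded below by a constant, and IC says that it is small.

**Definition 1 (Selection)** *A selection designates a nonempty set of parameters in each CPD. Its complexity is*
$$\kappa(\boldsymbol\lambda)=\min_{\theta\text{ selected}}K(\theta\mid\text{the other selected parameters of the same CPD}).$$

Unselected parameters appear on neither side of the conditioning bar, so nothing is asked of them. They may even be copies of selected ones. COMPLEX implies that $\kappa$ is large when all parameters are selected.

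## 3. Non-Markovian independencies on product sets

Call $(a,b\mid C)$ a *connected triple* if the distinct nodes $a,b\notin C$ are d-connected given $C$. Write $P(\alpha,\beta,z)$ for $P(X_a=\alpha,X_b=\beta,X_C=z)$. The *minors* of the triple are the polynomials
$$f(\boldsymbol\lambda)=P(\alpha,\beta,z)P(\alpha',\beta',z)-P(\alpha,\beta',z)P(\alpha',\beta,z),\qquad\alpha\ne\alpha',\ \beta\ne\beta'.\tag{1}$$
Let $Z(a,b\mid C)$ be their common zero set among all real vectors, whether or not these define probabilities. Every unfaithful parameterization lies in $Z(a,b\mid C)$ for some connected triple.

A CI follows from constraints on separate CPDs when a product $W_1\times\dots\times W_n$ lies in this zero set. Lemeire (2016) lists three sources of such CIs: non-minimality, determinism, and proportional CPDs, which by definition involve a binary parent. Two examples show that there are others.

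First take $X\to Z\leftarrow Y$, with $X,Y$ ternary and $Z=(Z_1,Z_2)$. Let
$$P(z_1,z_2\mid x,y)=g_1(z_1\mid x)\,g_2(z_2\mid y),$$
where $g_1,g_2$ are positive kernels that depend on their inputs. Then $X\perp\!\!\!\perp Y\mid Z$ for all $P(X)$ and $P(Y)$, although MIN, INDET and NOpCPD hold when these are positive. This is the zero product synergy of Wellman and Henrion (1993).

Next take a chain $Y_0\to\dots\to Y_m$ and a root $S$ with $m$ states that is a parent of $Y_1,\dots,Y_m$. Let $Y_t$ ignore $Y_{t-1}$ when $S$ is in its $t$-th state. Then $Y_0\perp\!\!\!\perp Y_m\mid S$, although at most a fraction $1/m$ of each table is constrained. A positive result must therefore depend on the degrees of the graph.

Instead of listing the constraints that force a CI, we bound their size.

**Definition 2 (Protection)** *A selection protects $G$ if there is an integer $D$ with the following property. Whenever $W_1\times\dots\times W_n\subseteq Z(a,b\mid C)$ for a connected triple, there are a node $j$ and a nonzero polynomial of degree at most $D$, in the selected parameters of CPD $j$ alone, that vanishes on $W_j$.*

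The sets $W_j\subseteq\mathbb R^{N_j}$ are arbitrary and may be finite.

**Theorem 3** *A selection protects $G$ if it satisfies one of the following conditions.*

- **(A1)** *In every CPD, at most a fraction $1/(4^{d+1}eL)$ of the parameters is unselected.*
- **(A2)** *In every CPD, at most a fraction $1/(4eL)$ of the rows contains an unselected parameter.*
- **(A3)** *All $r_i\ge d+2$, and in every CPD at most a fraction $1/(4e^2L)$ of the parameters is unselected.*

## 4. Independencies that force a violation of IC

IC concerns a single parameter vector, while protection concerns sets of vectors. The next theorem connects the two.

**Theorem 4** *Fix $G$, the numbers of states, and a selection that protects $G$. There is a constant $c>0$ such that every unfaithful parameterization satisfies*
$$I(\boldsymbol\lambda)\ \ge\ \kappa(\boldsymbol\lambda)/c-c .\tag{2}$$

Lemeire and Janzing (2013) obtain a violation of IC by solving a constraint for one parameter. This saves bits only if the parameter is not already determined by its own CPD. In our setting every parameter may be so determined, for instance because the sum of all selected entries is stored in an unselected one. We argue differently. Unfaithful tuples with large $\kappa$ are rare among the outputs of independently drawn programs, and this rarity yields a short joint description.

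## 5. The IC condition and faithfulness

Theorems 3 and 4 give our main result. There are finitely many selections, so one constant serves for all of them.

**Theorem 5** *Fix $G$ and the numbers of states. There is a constant $c$ such that $\boldsymbol\lambda$ is faithful whenever some selection satisfying (A1), (A2) or (A3) has*
$$\kappa(\boldsymbol\lambda)>c\,\big(I(\boldsymbol\lambda)+c\big).$$

Thus IC implies FF as soon as all but a fixed fraction of each table is sufficiently complex. Selecting every parameter gives Theorem 12 of Lemeire (2016) under Assumption 1, with an explicit inequality in place of "small" and "complex". The constant $c$ is large and depends on the size of the network. The fractions in (A1)–(A3) do not.

There is also a probabilistic form, which holds for arbitrary real parameters.

**Corollary 6** *Fix a selection that protects $G$. Draw the CPDs independently of each other, so that the selected parameters of each CPD have a joint Lebesgue density. Then the network is faithful with probability one.*

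The unselected parameters may have any conditional law given the selected ones of the same CPD. With nothing unselected, this is the measure-zero theorem of Meek (1995).

## 6. The relation between faithfulness and the local lemma

We now determine how large the exempted fraction can be.

**Definition 7 (Covering threshold)** *A covering of $G$ consists of nonempty finite sets $\Omega_i$ and subsets $E_j\subseteq\prod_{i\in F_j}\Omega_i$ such that every $x\in\prod_i\Omega_i$ has $x_{F_j}\in E_j$ for some $j$. The threshold $\tau(G)$ is the infimum, over all coverings, of the largest density of an $E_j$.*

This is the symmetric threshold of the variable version of the local lemma, studied by He et al. (2017), for the families of $G$. The local lemma gives $\tau(G)\ge1/(eL)$.

Say that a selection *fails* if there are unfaithful parameterizations $\boldsymbol\lambda^{(k)}$ with $I=O(\log k)$ and $\kappa\ge k-O(\log k)$ as $k\to\infty$. In that case (2) is false for every $c$.

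**Theorem 8** *Let $0<\varepsilon<1$, and let all $r_i$ be sufficiently large in terms of $G$ and $\varepsilon$.*

1. *If $\varepsilon<\tau(G)$, every selection that omits at most a fraction $\varepsilon$ of the parameters of each CPD protects $G$. Hence the conclusions of Theorem 5 and Corollary 6 hold for it.*
2. *If $\varepsilon>\tau(G)$ and $G$ has a single sink, some such selection fails.*

As an example, take the complete tree with $T$ levels, directed towards its sink, in which every node above level 1 has $d$ parents. Then
$$\frac{d^d}{(d+1)^{d+1}}\ \le\ \tau(G)\ \le\ \frac{d^d}{(d+1)^{d+1}}+\frac1T .$$
The left side is the bound of Shearer (1985) for events that each depend on at most $d+1$ others. For the right side, take $\Omega_i=\{0,\dots,T-1\}$ and give a node of level $t$ the event "my value is below $t$ and all my parents are at least $t-1$". Its density is $(t/T)(1-(t-1)/T)^d$, and avoiding all events would force the sink to be at least $T$. For long Markov chains the threshold therefore tends to $1/4$.

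The networks that prove part 2 are degenerate. The next result shows that restoring Lemeire's three exclusions would not improve the order $1/(d\Delta)$ in (A2) and (A3).

**Proposition 9** *Let $d\ge4$ and $\Delta\ge2$. There is a graph with these degree bounds, with arbitrarily many states per variable, and a failing selection that omits at most a fraction $1/((d-2)(\Delta-1))$ of the rows of each CPD. Its unfaithful parameterizations are strictly positive and satisfy MIN, INDET and NOpCPD.*

## 7. Practical consequences

Large probability tables often contain impossible outcomes, tied entries or rows fixed by an expert. Our results justify independence-based learning for such tables by a count, without any analysis of the constraints themselves.

For instance, let each CPD be drawn independently from a density on a smooth submanifold of its parameter space. Such a manifold is covered by countably many patches on which a subset of the parameters forms a chart. By Corollary 6, the network is almost surely faithful if the relative codimensions meet the bound of (A1), (A3) or Theorem 8(1). This also supplies, for these discrete families, the faithful member whose existence Boeken et al. (2026) assume.

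The results concern exact independencies. They give no lower bound on the strength of a dependence.

## 8. Conclusions

Independent mechanisms yield a faithful network even when a fixed fraction of each one is chosen adversarially. We found the optimal fraction for single-sink graphs with many states. We found its order, $1/(d\Delta)$, when exemptions are counted by rows or when all variables have at least $d+2$ states. We do not know whether the exponential factor in (A1) is needed when variables with few and with many states are mixed. Continuous variables are not treated.

## Appendix A. Proofs

We use the following standard results.

- **Local lemma** (Erdős and Lovász, 1975; Spencer, 1977). Consider finitely many events determined by independent random variables. If each has probability at most $1/(eL)$ and shares variables with at most $L-1$ others, then with positive probability none occurs.
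- **Box inequality** (compare Erdős, 1964). Let $E$ have measure $\delta$ in a product of $n$ probability spaces. Draw $m_j$ independent points from factor $j$. Their whole product lies in $E$ with probability at least $\delta^{m_1\cdots m_n}$. This follows by applying Jensen's inequality once per factor.
- **Loomis–Whitney inequality** (Loomis and Whitney, 1949). For a product measure on $s+1$ countable factors, the $s$-th power of the measure of a set is at most the product of the measures of its $s+1$ projections that omit one factor.
- **Coding theorem** (see Li and Vitányi, 2008). If $q\ge0$ is lower semicomputable and summable, then $K(x)\le-\log_2q(x)+O(1)$.

In A.1–A.3 we fix a connected triple $(a,b\mid C)$. The nodes of $\{a,b\}\cup C$ are *observed*. Let $H$ consist of these nodes and their ancestors, and call the other nodes of $H$ *hidden*. The minors involve only the CPDs of $H$, and have degree at most two in each, so we work inside $H$.

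Put $D=1+\max_j3^{N_j}N_j!$. We fix sets $W_j$ on which no nonzero polynomial of degree at most $D$ in the selected parameters vanishes. To prove protection, we must find a minor that does not vanish on $\prod_jW_j$. All signed measures below have finite support.

### A.1 Proof of Theorem 3 under (A2)

Meek (1995) constructs dependent distributions along an active path. We need one that uses few rows of every table.

**Lemma 10** *There is a binary network on $H$ with two properties. The minor for $X_C=(1,\dots,1)$ is nonzero. For each $j$, at most four configurations of $pa(j)$ have positive probability jointly with the event that all nodes of $C$ before $j$ equal $1$.*

**Proof** For $s\in H\setminus C$, let $R(s)$ be the set of nodes of $H$ reached from $s$ by a directed path, possibly of length zero, that has no node in $C$ except possibly its last. There is a sequence $s_0,\dots,s_m\in H\setminus C$ such that, with $R_i=R(s_i)$,
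$$a\in R_0,\qquad b\in R_m,\qquad R_{i-1}\cap R_i\cap C\ne\emptyset\quad(1\le i\le m).$$
Indeed, cut an active path at its colliders, take the source of each piece, and follow each collider down to a first node of $C$.

Choose such a sequence with $m$ minimal. Then the $s_i$ are distinct, $a$ lies only in $R_0$, and $b$ lies only in $R_m$. Moreover $R_i\cap R_k=\emptyset$ for $k\ge i+2$. Otherwise, follow a directed path from a common node to the first observed node on it. That node is in $R_i\cap R_k$. It cannot be $a$ or $b$, and if it is in $C$ the sequence can be shortened. Pick $w_i\in R_{i-1}\cap R_i\cap C$. These nodes are distinct, since $w_i$ lies in no other $R_k$.

Let $\xi_0,\dots,\xi_m$ be independent fair bits. Each node outside $C$, and each $w_i$, is the OR of its parents outside $C$, where an empty OR is $0$. At $s_i$ the OR also includes $\xi_i$. The remaining nodes of $C$ are constantly $1$.

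A node $v\notin C$ then equals the OR of the $\xi_i$ with $v\in R_i$. If a parent of $j$ outside $C$ lies in $R_i$, so does $j$. These parents are therefore functions of at most two bits, which gives the bound of four.

Finally, $X_a=\xi_0$, $X_b=\xi_m$ and $X_{w_i}=\xi_{i-1}\vee\xi_i$. The matrix of the probabilities $P(\alpha,\beta,(1,\dots,1))$ is
$$2^{-m-1}\begin{pmatrix}0&1\\1&1\end{pmatrix}^{m},$$
which is invertible. ■

We embed this network by choosing, for each variable, an ordered pair of distinct states to play the roles of $0$ and $1$. Unused rows are filled arbitrarily. Since the pairs are arbitrary, **every minor of a connected triple is a nonzero polynomial**.

Assume (A2), and choose the pairs independently and uniformly. Each of the at most four rows named in the lemma is then a uniform row of its table. The probability that one of them contains an unselected parameter is at most $1/(eL)$. By the local lemma there is an embedding $\boldsymbol\lambda^\circ$ in which all these rows, in all tables, are fully selected. Let $f$ be the minor from the lemma, with conditioning value $z$, so that $f(\boldsymbol\lambda^\circ)\ne0$.

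Evaluations at points of $W_j$ span the dual of the space of polynomials of degree at most two in the selected parameters. So there is a signed measure $\sigma_j$ on $W_j$ with $\int g\,d\sigma_j=g(\boldsymbol\lambda_j^\circ)$ for all such $g$. We claim that all configurations $x,x'$ of $H$ with $x_C=x'_C=z$ satisfy
$$\prod_{j\in H}\int P(x_j\mid x_{pa(j)})\,P(x'_j\mid x'_{pa(j)})\,d\sigma_j=P^\circ(x)P^\circ(x').\tag{3}$$
Factor the right side over the nodes and compare the two sides in topological order. As long as the earlier factors on the right are nonzero, both rows used at $j$ are among those of the lemma. They are fully selected, so the two factors at $j$ agree. Hence either all factors agree or both sides contain a zero factor. This proves (3).

The minor $f$ is a signed sum of products $P(x)P(x')$. Its integral against $\bigotimes_j\sigma_j$ is thus $f(\boldsymbol\lambda^\circ)\neq0$, so it does not vanish on $\prod_jW_j$. ■

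### A.2 Maximal monomials

Under (A1) or (A3), every row may contain unselected parameters. Here we adapt the maximal-monomial form of the Combinatorial Nullstellensatz (Alon, 1999; Lasoń, 2010). For another extension to products of multidimensional sets, see Doğan et al. (2022).

Give the monomials in $\boldsymbol\lambda_j$ a monomial order $\preceq_j$ that compares degrees first. Write a monomial in all parameters as $\mu=\prod_j\mu_j$, and put $\mu\preceq\nu$ if $\mu_j\preceq_j\nu_j$ for all $j$. A *maximal monomial* of $f$ is one that is maximal in this partial order among the monomials with nonzero coefficient in $f$.

**Lemma 11** *For any such orders there are sets $B_j$ of parameters, each as large as the selected set of its CPD, with the following property. If a minor has a maximal monomial that uses only parameters in the $B_j$, then it does not vanish on $\prod_jW_j$.*

**Proof** Call a monomial in $\boldsymbol\lambda_j$ *standard* if, as a function on $W_j$, it is not a linear combination of smaller monomials. Divisors of standard monomials are standard. The standard monomials of degree at most $D$ span all polynomial functions of that degree on $W_j$. If $p$ parameters are selected, there are therefore at least $\binom{D+p}{p}\ge D^p/p!$ of them.

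At most $3^{N_j}D^{p-1}<D^p/p!$ monomials of degree at most $D$ have fewer than $p$ exponents that are $\ge2$. So some standard monomial contains $p$ parameters with exponent at least two. Let these form $B_j$. Every monomial of degree at most two in $B_j$ is standard.

Let $\nu$ be the given maximal monomial of the minor $f$. Each $\nu_j$ is standard, so some signed measure $\sigma_j$ on $W_j$ integrates $\nu_j$ to $1$ and all smaller monomials to $0$. Every other monomial of $f$ is smaller than $\nu$ in some factor. Hence the integral of $f$ against $\bigotimes_j\sigma_j$ is the coefficient of $\nu$, which is nonzero. ■

We next describe the monomials of a minor. Say that $\lambda_j(y\mid u)$ *mentions* the state $y$ of $X_j$ and the states $u$ of the parents. Each monomial of $P(\alpha,\beta,z)$ has the form $\prod_{j\in T}\lambda_j(y_j\mid x_{pa(j)})$, where $T\subseteq H$, the configuration $x$ extends $(\alpha,\beta,z)$, and:

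- **(M1)** if $x_j\ne0$, then $j\in T$ and $y_j=x_j$;
- **(M2)** every hidden node of $T$ has a child in $T$.

For (M1), substitute $P(0\mid u)=1-\sum_y\lambda_j(y\mid u)$ in the sum over configurations. For (M2), set all parameters of the children of a hidden node $j$ to zero. Their factors no longer depend on $x_j$, so summing over $x_j$ removes $\boldsymbol\lambda_j$. By (1), each monomial of a minor is a product of two such monomials, which we call its *halves*.

To define the orders, declare some hidden nodes *weighted*. Choose a function $h$ from states to powers of two with $h(0)=1<h(y)$ for $y\neq0$. For a weighted $i\in F_j$, let $h_{ji}(\mu)$ be the sum of the weights of the states of $X_i$ mentioned in $\mu_j$, counted with multiplicity. The order $\preceq_j$ compares, in turn:

1. the degree;
2. the values $h_{ji}$ for the weighted parents $i$, in increasing order of $i$;
3. the value $-h_{jj}$, if $j$ is weighted;
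4. any fixed monomial order.

The sign in step 3 makes a node and its children pull in opposite directions. Call a monomial *clean* if it does not mention state $0$ of any weighted node.

**Lemma 12** *Let $\mu$ be a clean monomial of a minor $f$, with $\deg\mu=\deg f$. Suppose that either*

1. *$\mu$ has degree two in every CPD of $H$, or*
2. *for each weighted node, all its states mentioned in $\mu$ have the same weight.*

*Let $\nu\succeq\mu$ be a monomial of $f$. Then every state of a weighted node mentioned in $\nu$ has the same weight as some state of that node mentioned in $\mu$.*

**Proof** Since $\deg\mu=\deg f$, we have $\deg\nu_j=\deg\mu_j$ for all $j$. We treat the weighted nodes $i$ in increasing order, and prove along with the claim that $h_{ki}(\nu)=h_{ki}(\mu)$ whenever $i\in F_k$. The induction hypothesis and the definition of the orders give
$$h_{ki}(\nu)\ge h_{ki}(\mu)\ \text{ for each child }k,\qquad h_{ii}(\nu)\le h_{ii}(\mu).\tag{4}$$

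Suppose first that some child $k$ has degree two. As $\mu$ is clean, (M1) gives $\deg\mu_i=2$ and $h_{ii}(\mu)=h_{ki}(\mu)$. Let $x_i,x_i'$ be the values of $X_i$ in the halves of $\nu$. Then
$$h_{ii}(\mu)\le h_{ki}(\nu)=h(x_i)+h(x_i')\le h_{ii}(\nu)\le h_{ii}(\mu).$$
The middle inequality follows from (M1), and it is strict if $x_i$ or $x_i'$ is $0$. So both values are nonzero and equality holds throughout. A sum of two powers of two determines its summands. Hence $\nu$ and $\mu$ mention $X_i$ with the same pair of weights. Under either hypothesis this gives all the required equalities.

Suppose now that no child has degree two. A hidden node has a child in $H$, so hypothesis 2 holds. If $\mu$ does not mention $X_i$, then $i$ and its children have degree zero, and $\nu$ does not mention it either. Otherwise let $h_i>1$ be the common weight of its mentions in $\mu$. By (4), every mention by a child in $\nu$ has weight at least $h_i$. By (M1), CPD $i$ mentions the same state in that half. By (M2), every mention by CPD $i$ arises in this way. The second inequality in (4) now forces all these weights to equal $h_i$. ■

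### A.3 Proof of Theorem 3 under (A3) and (A1)

Given sets $S_i$ of states, say that a parameter or monomial is *inside $S$* if every state that it mentions lies in the corresponding $S_i$.

The moral graph of $H$ joins any two nodes that lie in a common family of $H$. Since the triple is connected, this graph has a path from $a$ to $b$ that avoids $C$ (Lauritzen et al., 1990). Let $\pi$ be a shortest one. Each family is a clique, so it contains at most two nodes of $\pi$.

**Lemma 13** *Let all hidden nodes be weighted, with $h(y)=2^y$. Let $S_i$ consist of two nonzero states for $i$ on $\pi$, and of one nonzero state otherwise. Then some minor has a maximal monomial inside $S$.*

**Proof** Take the minor $f$ whose observed values lie in the $S_i$, and set every parameter that is not inside $S$ to zero. In a configuration with nonzero weight, $x_j\ne0$ now forces $x_i\in S_i$ for all $i\in F_j$. Starting from the observed nodes, this reaches all of $H$. Thus $P(\alpha,\beta,z)$ becomes the sum of $\prod_{j\in H}\lambda_j(x_j\mid x_{pa(j)})$ over the $x\in\prod_iS_i$ that extend $(\alpha,\beta,z)$. The restricted minor is homogeneous of degree two in every CPD of $H$.

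It is also nonzero. Number the two states of each node of $\pi$. Give a parameter inside $S$ the value $0$ if it mentions two nodes of $\pi$ with different numbers, and the value $1$ otherwise. The $2\times2$ matrix in (1) becomes the identity.

Let $\mu$ be a monomial of the restricted minor, and let $\nu\succeq\mu$ be a maximal monomial of $f$. Lemma 12 confines the states of hidden nodes in $\nu$ to the $S_i$, and (M1) does so for the observed nodes. ■

Assume (A3). Take the orders of Lemma 13 and the corresponding sets $B_j$, which do not depend on $S$. Choose the states in the $S_i$ uniformly, as an ordered pair for nodes of $\pi$, and independently for different nodes. At most four parameters of CPD $j$ are inside $S$. Each is uniform among the parameters that mention only nonzero states. These make up a fraction
$$\prod_{i\in pa(j)}(1-1/r_i)\ge\big(1-1/(d+2)\big)^d>1/e$$
of the table. So the probability that some parameter of CPD $j$ is inside $S$ but outside $B_j$ is at most $4e/(4e^2L)=1/(eL)$. The local lemma gives an $S$ for which this happens for no $j$. Lemmas 13 and 11 finish the proof. ■

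Binary variables have only one nonzero state, so (A1) needs a different starting monomial.

**Lemma 14** *Let the hidden nodes with $r_i\ge5$ be weighted, with $h(y)=2^{\lceil y/2\rceil}$. Let $S_i$ contain all states if $r_i\le4$, and let it be a block $\{2t-1,2t\}$ of nonzero states otherwise. Then some minor has a maximal monomial inside $S$.*

**Proof** Take a minor $f$ whose observed values lie in the $S_i$. It is nonzero by A.1. Let $f^{\rm cl}$ be the sum of its clean terms. It is obtained by setting to zero all parameters in rows where a weighted parent is $0$. We first show that $\deg f^{\rm cl}=\deg f$.

Take a monomial of $f$ of largest degree. By (M1), it mentions at most two nonzero states of each variable. So each weighted node $i$ has a nonzero state $t_i$ that it does not mention. Set to zero all parameters that mention some $t_i$. The resulting polynomial $f'$ has $\deg f'=\deg f$.

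Now exchange the names of the states $0$ and $t_i$ at every weighted node. The new parameters are affine functions of the old ones. The value of the minor is unchanged, because these nodes are summed out. In the renamed network, state $0$ of a weighted node has probability zero in every row.

Next set to zero the parameters in rows where a weighted parent is $0$. This changes the weight of no configuration. If no weighted node is $0$, no altered row is used. Otherwise the first weighted node equal to $0$ uses an unaltered row and contributes a zero factor. Hence $f'$ is $f^{\rm cl}$ composed with an affine map, and $\deg f^{\rm cl}\ge\deg f'=\deg f$.

So $f$ has a clean monomial $\mu$ of largest degree. It mentions at most two states of each weighted node, both nonzero. Permuting the nonzero states of a hidden node leaves $f$ unchanged, so we may assume that these states lie in the block $S_i$. Hypothesis 2 of Lemma 12 then holds.

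Let $\nu\succeq\mu$ be a maximal monomial of $f$. Lemma 12 confines its states of weighted nodes to their blocks, and (M1) does so for observed nodes with $r_i\ge5$. There is no condition on the other nodes. ■

Assume (A1). Take the orders of Lemma 14 and the corresponding $B_j$. For each node with $r_i\ge5$, choose one of the $\lfloor(r_i-1)/2\rfloor$ blocks uniformly and independently. For every node, a given state lies in $S_i$ with probability at most $4/r_i$. A given parameter of CPD $j$ is therefore inside $S$ with probability at most $4^{d+1}/N_j$. The probability that some parameter of CPD $j$ is inside $S$ but outside $B_j$ is at most $1/(eL)$. The local lemma and Lemmas 14 and 11 complete the proof of Theorem 3. ■

### A.4 Proofs of Theorem 4 and Corollary 6

There are finitely many connected triples, so it suffices to treat one zero set $Z$. Let $D$ be as in Definition 2, with $D\geq1$. Let $v_j(\boldsymbol\lambda_j)$ be the vector of the $M_j$ monomials of degree at most $D$ in the selected parameters. It is nonzero, since it contains the monomial $1$. Put $M=\max_jM_j$. Protection gives:

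> $(*)$ If $M_j$ vectors $\boldsymbol\lambda_j$ are listed for each $j$ and all their combinations lie in $Z$, then for some $j$ the $M_j$ vectors $v_j$ are linearly dependent.

**Proof of Corollary 6** Let $Z$ have probability $\delta$, and draw $M_j$ independent copies of each CPD. A nonzero polynomial in the selected parameters vanishes with probability zero. So, for every $j$, the $M_j$ vectors $v_j$ are almost surely independent. By $(*)$ and the box inequality, $\delta^{M_1\cdots M_n}=0$. ■

**Proof of Theorem 4** Fix a computable enumeration of the halting programs of the universal prefix machine. Give program $p$ the weight $2^{-|p|}$, and give a tuple the product of the weights of its entries. The total weight of all programs is at most $1$. A *$j$-program* is one that outputs a vector of $\mathbb Q^{N_j}$. We write $v_j(p)$ for the monomial vector of that output.

Let $U$ be a rational subspace of $\mathbb Q^{M_j}$ of dimension $s$, with $1\le s<M_j$. Let $q(U)$ be the total weight of the $s$-tuples of $j$-programs whose vectors form a basis of $U$. Let $q_p(U)$ be the same sum, restricted to programs enumerated no later than $p$. The function $q$ is lower semicomputable and $\sum_Uq(U)\le M$. Call a $j$-program $p$ *$k$-fresh* if $q_p(U)\le2^{-k}$ for every such $U$ that contains $v_j(p)$. Once $p$ has halted this is decidable, because only finitely many $U$ have $q_p(U)>0$.

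*Step 1: if a program for $\boldsymbol\lambda_j$ is not $k$-fresh, then $\kappa(\boldsymbol\lambda)\le k+c_0$ for a constant $c_0$.*

Some proper subspace $U$ containing $v_j(\boldsymbol\lambda_j)$ has $q(U)>2^{-k}$. By the coding theorem, $K(U)\le k+O(1)$. From $U$ we compute a nonzero polynomial of degree at most $D$ that vanishes at the selected parameters $\theta_1,\theta_2,\dots$ of CPD $j$.

Substitute these values one at a time, and let $\theta_t$ be the first whose substitution gives the zero polynomial. Just before that step, some coefficient with respect to the later variables is a nonzero univariate polynomial with root $\theta_t$. It has at most $D$ roots. So $\theta_t$ can be computed from $U$, the values $\theta_1,\dots,\theta_{t-1}$, and $O(1)$ further bits.

*Step 2: the $M_j$-tuples of $k$-fresh $j$-programs with dependent vectors have total weight $O(2^{-k/M})$.*

Fix $U$ of dimension $s$. The $s$-tuples of fresh programs that give a basis of $U$ have total weight at most $q(U)$. Their weight is also at most $2^{-k}$. Indeed, any finite collection of them is counted in $q_p(U)$, where $p$ is the last-enumerated program occurring in it, and $p$ is fresh with $v_j(p)\in U$.

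A dependent $M_j$-tuple contains a minimal dependent subtuple. This has $s+1$ entries for some $1\le s<M_j$, and any $s$ of them form a basis of the same space $U$. By the Loomis–Whitney inequality, the fresh subtuples of this kind that span $U$ have weight at most
$$\min\{q(U),2^{-k}\}^{1+1/s}\le q(U)\,2^{-k/M}.$$
Now sum over $U$ and over the positions of the subtuple.

*Step 3: unfaithful tuples of fresh programs are rare.*

Let $E_k$ be the set of tuples $(p_1,\dots,p_n)$ in which each $p_j$ is a $k$-fresh $j$-program and the joint output lies in $Z$. Let $\delta_k$ be its weight. Add a dummy point to each factor to make it a probability space. The box inequality, $(*)$ and Step 2 give
$$\delta_k^{M^n}=O(2^{-k/M}).$$
Hence $\delta_k=O(2^{-2\gamma k})$ with $\gamma=1/(2M^{n+1})$.

*Step 4: compression.*

The sets $E_k$ are computably enumerable, uniformly in $k$. So the function
$$\boldsymbol\lambda\ \mapsto\ \sum_{k\ge0}2^{\gamma k}\cdot\text{weight}\{(p_1,\dots,p_n)\in E_k\text{ with output }\boldsymbol\lambda\}$$
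is lower semicomputable, and it is summable by Step 3.

Let $\boldsymbol\lambda\in Z$ and $k=\kappa(\boldsymbol\lambda)-c_0-1$. If $k<0$, then (2) holds for large $c$ because $I$ is bounded below. Otherwise, Step 1 shows that shortest programs for $\boldsymbol\lambda_1,\dots,\boldsymbol\lambda_n$ form a tuple in $E_k$. The coding theorem gives
$$K(\boldsymbol\lambda)\le\sum_jK(\boldsymbol\lambda_j)-\gamma k+O(1),$$
which implies (2). ■

### A.5 Proofs of Theorem 8 and Proposition 9

**Proof of Theorem 8(1)** Fix a connected triple and sets $W_j$ as in A.1–A.3. Take the orders of Lemma 13 and the corresponding $B_j$. Let $\Omega_i$ be the set of nonzero states of $X_i$. For $j\in H$, let $E_j\subseteq\prod_{i\in F_j}\Omega_i$ consist of the tuples that index a parameter outside $B_j$. For $j\notin H$, let $E_j=\emptyset$. Put $\eta=(\tau(G)-\varepsilon)/2$. When the $r_i$ are large, each $E_j$ has density at most $\tau(G)-\eta$. Call a point of $\prod_i\Omega_i$ *free* if it avoids every $E_j$.

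We show that the free points have density bounded away from zero, by the sampling argument of Erdős and Simonovits (1983). Draw $m=\lceil2n(d+1)/\eta^2\rceil$ independent uniform states from each $\Omega_i$, and pull the $E_j$ back to the grid $\{1,\dots,m\}^n$. The density of the pullback of $E_j$ has the original density as its mean. Its variance is at most $(d+1)/m$, since index tuples that differ in every coordinate give independent indicators.

By Chebyshev's inequality, with probability at least $1/2$ all these densities are below $\tau(G)$. The pullbacks are then not a covering, so the grid contains a free point. Each grid point is uniformly distributed. Hence the free points have density at least $\delta=1/(2m^n)$.

Now draw two independent states from each $\Omega_i$. By the box inequality, their whole product is free with probability at least $\delta^{2^n}$. The two states coincide for some $i$ with probability at most $\sum_i1/(r_i-1)$, which is smaller when the $r_i$ are large. So there is a free box with two distinct states on each side. Keep both states for the nodes of $\pi$, and one state for the other nodes. Every parameter inside the resulting $S$ lies in its $B_j$, and Lemmas 13 and 11 apply. ■

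In the two remaining proofs, the unselected parameters are constants and the network is unfaithful for all values of the selected ones. We fill in those values as follows. Let $p$ be the total number of selected parameters. Cut a string of $pk$ bits, of complexity at least $pk$, into $k$-bit integers $z_1,\dots,z_p$. If the $t$-th selected parameter belongs to CPD $j$, give it the value
$$(z_t+1)/(2^{k+1}r_j).\tag{5}$$
A CPD with $p_j$ selected parameters has complexity at most $p_jk+O(\log k)$, while $K(\boldsymbol\lambda)\ge pk-O(\log k)$. Hence $I=O(\log k)$. Incompressibility of the string also gives $\kappa\ge k-O(\log k)$, and shows that the $z_t$ are distinct for large $k$.

**Proof of Theorem 8(2)** Take a covering whose densities are all below $\varepsilon$. Map the nonzero states of $X_i$ onto $\Omega_i$, with fibres whose sizes differ by at most one. Leave $\lambda_j(y\mid u)$ unselected, and set it to zero, if $u$ contains a $0$ or the image of $(y,u)$ lies in $E_j$. As the $r_i$ grow, the unselected fraction tends to the density of $E_j$, so it is eventually below $\varepsilon$.

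By the covering property, every configuration without a $0$ has probability zero. A node in state $0$ forces all its children into state $0$, and every node has a directed path to the sink. So the sink is constant, and therefore independent of its parents. The network is unfaithful, and (5) shows that the selection fails. ■

**Proof of Proposition 9** We combine the second example of Section 3 with a tree of events of the kind used by Shearer (1985). Put $T=d-2$. Let every variable have $r\ge3$ states, where $r$ is a multiple of $T(\Delta-1)$. Identify state $y$ with $y/r\in[0,1)$.

We create root variables, called *switches*, starting from one switch of level $T$. For each switch $V$ of level $t\ge1$, split $[0,t/T)$ into $\Delta-1$ equal intervals. For each interval, create $T$ new switches of level $t-1$ and the event

> $V$ lies in this interval, and all $T$ new switches are at least $(t-1)/T$.

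If no event occurs, induction on $t$ shows that every switch of level $t$ is at least $t/T$. This is impossible for $t=T$, so some event always occurs. Each event involves $d-1$ switches, and each switch is involved in at most $\Delta$ events. The density of an event is
$$\frac{t}{T(\Delta-1)}\Big(1-\frac{t-1}{T}\Big)^{T}\le\frac{te^{1-t}}{T(\Delta-1)}\le\frac1{(d-2)(\Delta-1)} .$$

List the events as $E_1,\dots,E_m$. Add a chain $Y_0\to\dots\to Y_m$, and make the switches of $E_l$ parents of $Y_l$. The degree bounds hold. Leave unselected the rows of $Y_l$ in which $E_l$ occurs, and make them uniform. Select all other parameters and fill them in by (5).

Given the switches, the $Y_l$ form a Markov chain in which some transition ignores its input. So $Y_0$ and $Y_m$ are independent given the switches, although they are d-connected.

The distribution is strictly positive, which gives INDET. No variable is binary, which gives NOpCPD. Every table has a selected row, and for large $k$ that row differs from all other rows of the table. So every CPD depends on each of its parents, which gives MIN. ■
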